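# Removing the Node Weights from Motif Structural Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif structural encoding (MoSE) labels the nodes of a graph by homomorphism counts from finitely many patterns. Bao et al. (2025) proved that it is strictly more expressive than random-walk structural encoding (RWSE). Their proof gives a node of degree $d$ the weight $1/d$, whereas MoSE is used in practice without weights. We show that the theorem holds without weights on graphs of maximum degree $\Delta$, and we find the cost. For walks of length $\ell\ge C\log\Delta\log\log\Delta$, patterns with $\Theta(\ell\Delta)$ nodes are necessary and sufficient. The lower bound covers patterns of every shape, and it holds even if the encoding is followed by any number of message-passing and attention layers. The range of $\ell$ is optimal up to a factor $O((\log\log\Delta)^2)$, and for $\ell=2$ the required size is $\Delta^{1/2+o(1)}$. Without a degree bound, we strengthen the theorem to a characterization: a rational-valued degree weighting makes MoSE more expressive than RWSE if and only if it is a positive multiple of $1/d$.

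## 1 Introduction

Graph Transformers receive much of their information about the input graph through precomputed node encodings. A standard choice is RWSE (Dwivedi et al., 2022; Rampášek et al., 2022), which lists the probabilities that a random walk is back at its starting node after $1,\dots,\ell$ steps. Bao et al. (2025) proposed MoSE, which lists rooted homomorphism counts from a finite family of patterns. Their main theorem is that MoSE is strictly more expressive than RWSE.

**Motivation.** That theorem treats a node weighting as a free parameter of MoSE. With weight $1/d$, the homomorphism count of a cycle is exactly a return probability. The experiments of Bao et al. use unweighted counts, however, and they leave the role of the weights to future work. We ask whether the theorem survives without weights, how large the patterns must then be, and which other weights can replace $1/d$.

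**Do Unweighted Counts Determine Return Probabilities?** Small patterns only see low moments of the degrees near a node, while a random walk depends on their reciprocals.

**Example 1.1.** Take two rooted trees of depth two. The three neighbors of the root have degrees $1,5,6$ in the first tree and $2,3,7$ in the second. These triples have equal sums and equal sums of squares, so every connected pattern with at most four nodes has the same count at both roots. The two-step return probabilities are $41/90$ and $41/126$. △

We amplify coincidences of this kind until they defeat all patterns with up to $c\ell\Delta$ nodes. We then hide them from the labels of all other nodes and from message passing.

**Pendant Leaves as a Substitute for Weights.** Attaching a leaf to a pattern node multiplies the contribution of each homomorphism by a degree. When degrees are bounded, this recovers their reciprocals.

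**Example 1.2.** For $d\in\{1,2,3\}$ we have $1/d=(d^2-6d+11)/6$. Let $s_i$ be the count at $v$ of an edge with $i$ leaves attached to its far end. If the maximum degree is three and $v$ is not isolated, the two-step return probability at $v$ is $(s_2-6s_1+11s_0)/(6s_0)$. △

Such interpolation spends about $\Delta$ leaves on each step of the walk. We show that it is wasteful for short walks and optimal for long ones.

**Contributions.**

- We prove that unweighted MoSE is strictly more expressive than RWSE on graphs of bounded degree. The optimal pattern size is $\Theta(\ell\Delta)$ for $\ell\ge C\log\Delta\log\log\Delta$, with or without message passing (Theorem 4.4).
- For every $\ell\ge2$, we place the optimal size between $\Omega(\ell\sqrt{\Delta/\log\Delta})$ and $O(\ell^{5/2}\Delta^{1-1/\ell}\log\Delta)$ (Theorem 4.4).
- We classify the rational degree weightings for which the theorem of Bao et al. holds on all graphs (Theorem 4.6). In particular, no finite unweighted family captures RWSE of length six, even inside a GPS network.

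## 2 Related Work

**Encodings and Their Expressive Power.** Besides their comparison with MoSE, Bao et al. (2025) bound RWSE by the folklore 2-dimensional Weisfeiler–Leman test (2-WL). Stoll et al. (2025) show that RWSE and 1-WL are incomparable on graphs, and Flora et al. (2026) compare truncated spectral and walk encodings. Gai et al. (2025) characterize spectral invariant GNNs by an infinite family of patterns. Our question concerns finite families and the size of their members.

**Finitely Many Homomorphism Counts.** Barceló et al. (2021) study message passing initialized with rooted counts. Chen et al. (2021) prove that finitely many unrooted counts cannot detect isolated nodes. We borrow their device of turning a linear dependence into two unions of graphs. Schönherr et al. (2026) separate count-enriched GNNs from deep homomorphism networks. In graph reconstruction, the degree sequence is determined by the subgraphs on $\Delta+2$ nodes (Manvel, 1974), and by those on about $\sqrt{2n\log(2n)}$ nodes (Groenland et al., 2021). We know of no earlier bounds on the unweighted pattern size needed for RWSE, and of no earlier classification of weights.

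**Moment Problems.** Example 1.1 comes from a solution of the Prouhet–Tarry–Escott problem. Aliste-Prieto et al. (2017) also build trees from such solutions, and finding solutions by the pigeonhole principle is classical. Our amplification step adapts the recursive substitution of Dudík and Schulman (2003) for words. The additional task here is to keep degrees bounded while a short walk still sees a difference.

Our upper bound for short walks uses polynomials with a peak (Krasikov and Roditty, 1997; Borwein et al., 1999). The exponent $r/(r+1)$ for peaks in a fixed dimension $r$ is due to Kós et al. (2009) for $r=2$ and to Zhong and Zhang (2024) in general. We need multiplicities and polynomial dependence on $r$, so we give a separate proof. It is inspired by the isolation lemma of Klivans and Spielman (2001).

## 3 Preliminaries

**Graphs and Homomorphism Counts.** Graphs are finite, simple and undirected, and $d(v)$ is the degree of $v$. A *pattern* is a rooted graph, not necessarily connected. A *degree weighting* is a function $f:\mathbb N\to\mathbb R_{\ge0}$. Put
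$$\mathrm{Hom}^f_{\to v}(F,G)=\sum_{\varphi}\prod_{u\in V(F)}f\big(d(\varphi(u))\big),$$
where $\varphi$ ranges over the homomorphisms $F\to G$ that send the root to $v$. Taking $f=1$ gives the unweighted count.

**Structural Encodings.** For a finite family $\mathcal G$ of patterns, $\mathrm{MoSE}^f_{\mathcal G}(v,G)$ is the vector of these counts over $F\in\mathcal G$. Let $P$ be the transition matrix of the simple random walk, with zero rows at isolated nodes. Then $\mathrm{RWSE}_\ell(v,G)=(P^i(v,v))_{i=1}^\ell$. The encoding of a graph is the multiset of its node labels. We have $P(v,v)=0$. Writing $C_2=K_2$, Proposition 4.5 of Bao et al. states that
$$P^i(v,v)=\mathrm{Hom}^{1/d}_{\to v}(C_i,G)\qquad(i\ge2).\tag{1}$$

**Message Passing.** Let $\text{WL-MoSE}^f_{\mathcal G}(G)$ be the sequence of color histograms produced by 1-WL from the initial coloring $\mathrm{MoSE}^f_{\mathcal G}$. It bounds the distinguishing power of any network that processes these labels by message passing, self-attention between node states and an invariant readout. GPS (Rampášek et al., 2022) is such a network.

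**Expressive Power.** For families of graph invariants, $A\preceq B$ means that each member of $A$ is determined by some member of $B$. We write $A\prec B$ if $A\preceq B$ and $B\not\preceq A$. The family RWSE is indexed by $\ell$. The families $\mathrm{MoSE}^f$ and $\text{WL-MoSE}^f$ are indexed by $\mathcal G$, with $f$ fixed. Theorem 4.6 of Bao et al. is the statement $\mathrm{RWSE}\prec\mathrm{MoSE}$ with the weighting included in the index.

Let $\kappa(\ell,\Delta)$ be the least $k\ge1$ such that, for some family $\mathcal G$ of patterns with at most $k$ nodes, $\mathrm{MoSE}^1_{\mathcal G}$ determines $\mathrm{RWSE}_\ell$ on graphs of maximum degree at most $\Delta$. Define $\kappa^{\rm WL}(\ell,\Delta)$ in the same way with $\text{WL-MoSE}^1_{\mathcal G}$. Clearly $\kappa^{\rm WL}\le\kappa$. All implicit constants are absolute.

## 4 The Role of Node Weights

This section states the results. The proofs are in Appendix A.

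### 4.1 Replacing Weights by Leaves

On graphs of bounded degree, one unweighted family simulates all degree weightings of a pattern.

**Proposition 4.1.** *Let $\Delta\ge2$, and let $F$ be a connected pattern with at least two and at most $\ell$ nodes. There is a finite family $\mathcal G$, consisting of $K_2$ and copies of $F$ with leaves attached, with the following properties.*

1. *Its patterns have at most $\min\{\ell\Delta,\ O(\ell^{5/2}\Delta^{1-1/\ell}\ln\Delta)\}$ nodes.*
2. *On graphs of maximum degree at most $\Delta$, the label $\mathrm{MoSE}^1_{\mathcal G}(v,G)$ determines $\mathrm{Hom}^f_{\to v}(F,G)$ for every $f$.*

### 4.2 Comparing Unweighted MoSE to RWSE

For lower bounds, we first reduce the comparison of graphs to a comparison of two rooted pieces.

A *gadget* is a connected graph $A$ with a root $o$ of degree $\delta(A)\ge1$. A *marked pattern* is a connected graph $F$ with a nonempty set $S\subseteq V(F)$. Let $\beta_{F,S}(A)$ be the total $f$-weight of the homomorphisms $F\to A-o$ that send $S$ into the neighborhood of $o$, with degrees measured in $A$. Two gadgets are *$(f,k)$-equivalent* if they agree on $\delta$ and on every $\beta_{F,S}$ with $|V(F)|\le k$.

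An *excursion* is a walk $o,u_1,\dots,u_{i-1},o$ with no inner visit to $o$. Define the formal power series
$$E_A(t)=\sum_{\text{excursions}}\frac{t^i}{d(u_1)\cdots d(u_{i-1})}.$$
The *order* of a series is its lowest exponent with a nonzero coefficient. The *gap* of two gadgets $A,B$ is the order of $E_A-E_B$.

**Proposition 4.2.** *Let $A,B$ be $(f,k)$-equivalent gadgets with finite gap $n$, root degree $\delta$ and maximum degree at most $\Delta$. Let $\mathcal G$ be any family of patterns with at most $k$ nodes.*

*(a) There are two graphs of maximum degree at most $\max\{\Delta,2\delta\}$ that are distinguished by $\mathrm{RWSE}_n$ but not by $\mathrm{MoSE}^f_{\mathcal G}$.*

*(b) There are two connected graphs of maximum degree at most $\max\{\Delta,\delta+4\}$ that are distinguished by $\mathrm{RWSE}_{n+3}$ but not by $\text{WL-MoSE}^f_{\mathcal G}$.*

We therefore look for gadgets with large $k$ and small gap. For rooted trees $F,T$, let $h_F(T)$ count the maps $F\to T$ that send the root to the root and children to children. For $j\ge1$, write $A\sim_jB$ if $h_F(A)=h_F(B)$ for all rooted trees $F$ with at most $j$ edges. This implies $(1,j)$-equivalence (Lemma A.2).

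Fix $m\ge2$. A *$(j,n)$-pair* consists of rooted trees $A\sim_jB$ with gap $n$, root degree at most $m$ and maximum degree at most $3m$.

**Proposition 4.3.** *Let $q,s\ge1$ be integers with*
$$\binom{q+s}{s}(q+s)\log_2m<m^s.\tag{2}$$

*(a) If $s=1$, there is a $(q,2)$-pair.*

*(b) If there is a $(j,n)$-pair with $j\ge q$, then there is a $(j+q,\ n+2s+2)$-pair.*

Taking $q=j$ doubles the pattern size that a pair withstands, and the degree bound stays the same. Iteration gives our main result.

**Theorem 4.4.** *For every $\Delta\ge3$, we have $\mathrm{RWSE}\prec\mathrm{MoSE}^1$ on graphs of maximum degree at most $\Delta$. Moreover, there are absolute constants $c,C>0$ such that the following hold for all $\ell\ge2$.*

*(a) $\kappa(\ell,\Delta)\le\ell\Delta$, and the patterns $C_2,\dots,C_\ell$ with pendant leaves achieve this bound.*

*(b) If $\ell\ge C\ln\Delta\ln\ln\Delta$, then*
$$c\,\ell\Delta\le\kappa^{\rm WL}(\ell,\Delta)\le\kappa(\ell,\Delta)\le\ell\Delta.$$

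*(c) $c\,\ell\sqrt{\Delta/\ln\Delta}\le\kappa(\ell,\Delta)\le C\ell^{5/2}\Delta^{1-1/\ell}\ln\Delta$.*

Part (c) gives $\kappa(2,\Delta)=\Delta^{1/2+o(1)}$. It also gives $\kappa(\ell,\Delta)=o(\ell\Delta)$ as $\Delta\to\infty$ whenever $\ell\le\ln\Delta/(3\ln\ln\Delta)$. Hence the hypothesis of (b) cannot be weakened by more than a factor $O((\ln\ln\Delta)^2)$.

### 4.3 Which Weights Suffice on All Graphs?

Theorem 4.4 shows that some weighting is needed when degrees are unbounded. Among rational weightings there is only one choice, up to scale.

**Proposition 4.5.** *Let $\mathcal D$ be an infinite set of positive integers containing $1$. Suppose that $f$ is rational on $\mathcal D$ and is not a positive multiple of $1/d$ on $\mathcal D$. Then for every $k$ there are $(f,k)$-equivalent gadgets with gap at most three.*

**Theorem 4.6.** *For $f:\mathbb N\to\mathbb Q_{\ge0}$, the following are equivalent on the class of all graphs.*

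1. $\mathrm{RWSE}\prec\mathrm{MoSE}^f$.
2. $\mathrm{RWSE}_3\preceq\mathrm{MoSE}^f$.
3. $\mathrm{RWSE}_6\preceq\text{WL-MoSE}^f$.
4. *There is $\lambda>0$ with $f(d)=\lambda/d$ for all $d\ge1$.*

The length three is best possible. For $f(d)=1+1/d$ and $f(0)=0$, the patterns $K_1$ and $K_2$ determine $d(v)$ and $\sum_{u\sim v}1/d(u)$, and hence $\mathrm{RWSE}_2$. The rationality assumption cannot be dropped either.

**Corollary 4.7.** *Let $f(d)=d^{-\theta}$ for $d\ge1$. Then $\mathrm{RWSE}\prec\mathrm{MoSE}^f$ holds for all but countably many real $\theta$. Among rational $\theta$, it holds only for $\theta=1$.*

## 5 Discussion and Future Work

For long walks, the weight $1/d$ saves a factor $\Theta(\Delta)$ in pattern size, and message passing cannot make up for its absence. Without a degree bound, only multiples of $1/d$ suffice among rational degree weightings.

Our bounds do not match for walks of intermediate length. For fixed $\ell\ge3$, we only place the exponent of $\Delta$ in $\kappa(\ell,\Delta)$ between $1/2$ and $1-1/\ell$. Also, like the theorem they sharpen, our results concern exact distinguishability. The return probabilities in our constructions may differ by very little, and we make no claim about trained models.

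## References

- J. Aliste-Prieto, A. de Mier, J. Zamora. On trees with the same restricted U-polynomial and the Prouhet–Tarry–Escott problem. *Discrete Math.*, 2017.
- L. Bao, E. Jin, M. Bronstein, İ. İ. Ceylan, M. Lanzinger. Homomorphism counts as structural encodings for graph learning. *ICLR*, 2025. arXiv:2410.18676.
- P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. *NeurIPS*, 2021.
- P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 1999.
- Y. Chen, J. Flum, M. Liu, Z. Xun. On algorithms based on finitely many homomorphism counts. arXiv:2111.13269, 2021.
- M. Dudík, L. J. Schulman. Reconstruction from subsequences. *J. Combin. Theory Ser. A*, 2003.
- V. P. Dwivedi, A. T. Luu, T. Laurent, Y. Bengio, X. Bresson. Graph neural networks with learnable structural and positional representations. *ICLR*, 2022.
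- J. Flora, M. Black, W.-K. Wong, A. Nayyeri. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671, 2026.
- J. Gai, Y. Du, B. Zhang, H. Maron, L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.
- C. Groenland, T. Johnston, A. Scott, J. Tan. Reconstruction from smaller cards. arXiv:2103.13359, 2021.
- A. Klivans, D. Spielman. Randomness efficient identity testing of multivariate polynomials. *STOC*, 2001.
- G. Kós, P. Ligeti, P. Sziklai. Reconstruction of matrices from submatrices. *Math. Comp.*, 2009.
- I. Krasikov, Y. Roditty. On a reconstruction problem for sequences. *J. Combin. Theory Ser. A*, 1997.
- B. Manvel. Some basic observations on Kelly's conjecture for graphs. *Discrete Math.*, 1974.
- L. Rampášek, M. Galkin, V. P. Dwivedi, A. T. Luu, G. Wolf, D. Beaini. Recipe for a general, powerful, scalable graph transformer. *NeurIPS*, 2022.
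- M. Schönherr, B. ten Cate, M. Funk, B. Kimelfeld, C. Lutz, A. Soeteman. Expressive power of deep homomorphism networks over relational databases. arXiv:2605.22852, 2026.
- T. Stoll, L. Müller, C. Morris. Generalizable insights for graph transformers in theory and practice. *NeurIPS*, 2025.
- W. Zhong, X. Zhang. Reconstruction of hypermatrices from subhypermatrices. arXiv:2401.03906, 2024.

## A Technical Details

We write $[\Delta]=\{1,\dots,\Delta\}$, $z^\alpha=\prod_iz_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$, with $0^0=1$.

### A.1 Upper Bounds

**Lemma A.1.** *Let $\Delta\ge2$, and let $y:[\Delta]^r\to\mathbb Z$ be nonzero with $\sum_z|y(z)|\le2\Delta^r$. Then $\sum_zy(z)z^\alpha\neq0$ for some $\alpha$ with $|\alpha|=O(r^{5/2}\Delta^{r/(r+1)}\ln\Delta)$.*

*Proof.* Let $Y$ be the support of $y$, and put $\gamma=(18r)^{-2}\Delta^{-(r-1)/(r+1)}$. We first find $a\in[0,1]^r$ and $z^*\in Y$ with
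$$\langle a,z^*-z\rangle\ge\gamma\qquad\text{for all }z\in Y\setminus\{z^*\}.\tag{3}$$
For $r=1$, take $a=1$ and $z^*=\max Y$. For $r\ge2$, choose $a$ uniformly at random. Let $g(a)=\max_{z\in Y}\langle a,z\rangle$, let $Y_a=\{z\in Y:\langle a,z\rangle\ge g(a)-\gamma\}$, and let $\eta=\sqrt{\gamma/\Delta}$.

For $z,z'\in Y_a$ we have $g(a+\eta e_i)\ge g(a)-\gamma+\eta z_i$ and $g(a-\eta e_i)\ge g(a)-\gamma-\eta z_i'$. Hence
$$|z_i-z_i'|\le W_i:=\frac{2\gamma+g(a+\eta e_i)+g(a-\eta e_i)-2g(a)}{\eta}.$$
Fix all coordinates except $a_i$. The function $\psi(a_i)=g(a+\eta e_i)-g(a)$ takes values in $[0,\eta\Delta]$, so
$$\int_0^1\big(\psi(\tau)-\psi(\tau-\eta)\big)\,d\tau=\int_{1-\eta}^1\psi-\int_{-\eta}^0\psi\le\eta^2\Delta=\gamma.$$
Thus $\mathbb EW_i\le3\sqrt{\gamma\Delta}$. By Markov's inequality, with probability at least $1/2$,
$$\sum_iW_i\le U:=6r\sqrt{\gamma\Delta}=\tfrac13\Delta^{1/(r+1)}.$$

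There are at most $2r(3\rho)^{r-1}$ integer vectors $u$ with $\|u\|_\infty=\rho\ge1$. Each satisfies $|\langle a,u\rangle|\le\gamma$ with probability at most $2\gamma/\rho$. The probability that this happens for some nonzero $u$ with $\|u\|_\infty\le U$ is therefore at most
$$4r\gamma(3U)^{r-1}=\frac{4r}{(18r)^2}<\frac12.$$
So for some $a$ we have $\sum_iW_i\le U$ and no such $u$ exists. The difference of two distinct points of $Y_a$ would be such a $u$. Hence $Y_a$ is a single point $z^*$, which proves (3).

Let $T_q$ be the Chebyshev polynomial of degree $q=\lceil\sqrt{r\Delta/\gamma}\,\log_2(4\Delta^r)\rceil$, and set
$$p(z)=T_q\Big(1+\frac{\gamma-\langle a,z^*-z\rangle}{r\Delta}\Big).$$
On $Y\setminus\{z^*\}$ the argument lies in $[0,1]$, so $|p|\le1$ there. For $x\in[0,1]$ we have $T_q(1+x)\ge\frac12(1+\sqrt x)^q\ge2^{q\sqrt x-1}$, so $p(z^*)\ge2\Delta^r$. Since $|y(z^*)|\ge1$ and $\sum_{z\ne z^*}|y(z)|<2\Delta^r$, we get $\sum_zy(z)p(z)\ne0$. Some monomial of $p$ therefore has a nonzero sum. Finally, $\sqrt{r\Delta/\gamma}=18r^{3/2}\Delta^{r/(r+1)}$. ∎

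**Proof of Proposition 4.1.** Number the non-root nodes of $F$ by $1,\dots,r$, where $1\le r\le\ell-1$. For $z\in[\Delta]^r$, let $N(z)$ count the homomorphisms that send the root to $v$ and each node $i$ to a node of degree $z_i$. Since $F$ is connected, $\sum_zN(z)\le\Delta^r$. We have
$$\mathrm{Hom}^f_{\to v}(F,G)=f(d(v))\sum_zN(z)\prod_if(z_i).$$
The pattern $K_2$ gives $d(v)$, so it suffices to determine $N$.

Attaching $\alpha_i$ leaves to each node $i$ gives a pattern with unweighted count $\sum_zN(z)z^\alpha$. The counts with $\alpha\in\{0,\dots,\Delta-1\}^r$ determine $N$, because a tensor power of an invertible Vandermonde matrix is invertible. These patterns have at most $1+r\Delta\le\ell\Delta$ nodes.

Alternatively, take all $\alpha$ within the bound of Lemma A.1. Applied to the difference of two candidates for $N$, the lemma shows that these counts also determine $N$. Since $r/(r+1)\le1-1/\ell$, this gives the second bound. ∎

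### A.2 From Gadgets to Graphs

**Proof of Proposition 4.2.** We attach gadgets to the nodes of a *core* graph $X$, identifying each root with a core node. The remaining gadget nodes are called *inner*.

- For (a), $X$ consists of two isolated nodes. In $G$, one node receives two copies of $A$ and the other receives two copies of $B$. In $H$, each node receives one copy of $A$ and one of $B$.
- For (b), $X$ is the Cartesian product $C_3\,\square\,C_6$ on $\mathbb Z_3\times\mathbb Z_6$. In $G$, the node $(i,j)$ receives $A$ if $i=0$. In $H$, it receives $A$ if $j\in\{0,3\}$. All other core nodes receive $B$.

In each case $G$ and $H$ contain equally many copies of $A$ and equally many copies of $B$. All core nodes have the same degree $D$, which is $2\delta$ in (a) and $\delta+4$ in (b).

*The MoSE labels agree.* Let $F$ be a connected pattern with at most $k$ nodes. Consider a copy of $A$ attached at $x$, and a node $v$ that is not an inner node of this copy. We claim that replacing the copy by $B$ preserves $\mathrm{Hom}^f_{\to v}(F,\cdot)$.

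Sort the homomorphisms by the set $W$ of nodes sent to inner nodes of the copy, and by their restriction to $F-W$. The root of $F$ is not in $W$. So each component $K$ of $F[W]$ has a nonempty set $S_K$ of nodes with a neighbor outside $W$. A restriction can extend only if it sends all these neighbors to $x$, and its extensions then contribute the factor $\prod_K\beta_{K,S_K}(A)$. The replacement changes neither this factor nor any degree outside the inner nodes of the copy. This proves the claim.

We may thus replace every gadget by $A$, except the one that has $v$ as an inner node, if there is one. Since $X$ is vertex-transitive, all core nodes of $G$ and $H$ have the same count. The count at an inner node depends only on which node of $A$ or $B$ it is a copy of.

For a disconnected pattern, the count of the root component is multiplied by the unrooted counts of the other components. These are sums of rooted counts over all nodes, so they agree in $G$ and $H$. Hence $\mathrm{MoSE}^f_{\mathcal G}(G)=\mathrm{MoSE}^f_{\mathcal G}(H)$.

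*Message passing does not help in (b).* Classify each node by the node of $A$ or $B$ that it is a copy of, roots included. The classes have the same sizes in $G$ and $H$, and the class determines the initial label. In both graphs, a core node of type $A$ has two core neighbors of each type. A core node of type $B$ has one core neighbor of type $A$ and three of type $B$. So the class of a node determines its number of neighbors in every class. By induction, it determines the color of the node in every round of 1-WL.

*The RWSE labels differ.* Let $R_v=\sum_{i\ge0}P^i(v,v)t^i$. For a core node $x$, let $E_x$ be the sum of the excursion series of its gadgets. Splitting a closed walk into core steps and excursions gives
$$R_x=D\sum_{x=x_0,x_1,\dots,x_p=x}t^p\prod_{i=0}^p\frac1{D-E_{x_i}},\tag{4}$$
where the sum is over the closed walks in $X$ of all lengths $p\ge0$. For an inner node $u$ of a gadget at $x$, splitting at the first and last visits to $x$ gives
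$$R_u=I_u+t^2J_uR_x.\tag{5}$$
The power series $I_u$ and $J_u$ depend only on $D$, the gadget and the position of $u$ in it.

In (a), $R_x=D/(D-E_x)$. Here $E_x$ is $2E_A$ or $2E_B$ in $G$, and it is $E_A+E_B$ in $H$. So $R_x-R_{x'}$ has order exactly $n$ for all core nodes $x$ of $G$ and $x'$ of $H$. By (5), the inner nodes contribute the same multiset of $\mathrm{RWSE}_n$ labels to both graphs. The core nodes do not, which proves (a).

In (b), put $w_A=1/(D-E_A)$ and $w_B=1/(D-E_B)$. Both have constant term $1/D$, and $w_A-w_B$ has order $n$. Take core nodes $x$ of $G$ and $x'$ of $H$, and pair their closed walks in $X$ by a translation. Paired walks of length $p$ contribute terms to (4) that differ by $O(t^{n+p})$.

If $x$ and $x'$ have different types, the term $p=0$ shows that $R_x-R_{x'}$ has order $n$. Suppose they have the same type. There are no closed walks of length one, and the totals for $p=0$ and $p=2$ agree by the neighbor counts above. Each core node lies on exactly one triangle of $X$. This triangle has types $A,B,B$ in $G$, and it has a single type in $H$. The difference for $p=3$ is therefore
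$$2Dt^3w_A^2(w_B^2-w_A^2)\quad\text{for type }A,\qquad 2Dt^3w_B^3(w_A-w_B)\quad\text{for type }B.$$
Longer walks contribute $O(t^{n+4})$, so $R_x-R_{x'}$ has order exactly $n+3$.

Thus no core node of $G$ shares its $\mathrm{RWSE}_{n+3}$ label with a core node of $H$. By (5), the inner nodes contribute equal multisets. This proves (b). ∎

### A.3 Theorem 4.4

**Lemma A.2.** *If $A\sim_jB$ for rooted trees with at least one edge, then $A$ and $B$ are $(1,j)$-equivalent.*

*Proof.* Let $\mathrm{inj}_F(T)$ count the injective root-preserving homomorphisms $F\to T$. Between rooted trees, these always send children to children. Sorting the maps counted by $h_F$ by their fibers writes $h_F$ as $\mathrm{inj}_F$ plus a sum of terms $\mathrm{inj}_{F'}$ for smaller rooted trees $F'$. By induction, $A$ and $B$ agree on $\mathrm{inj}_F$ for all rooted trees with at most $j$ edges. In particular, their root degrees agree.

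Given a marked pattern $(F,S)$ with at most $j$ nodes, add a new root adjacent to $S$. Then $\beta_{F,S}$ counts the homomorphisms that send the new root, and no other node, to $o$. Sorting by fibers writes this as a sum of injective counts of connected rooted graphs with at most $j+1$ nodes. Those containing a cycle contribute zero in a tree. The others were treated above. ∎

**Proof of Proposition 4.3.** Let $Z=\{0,\dots,m-1\}^s$. For $x\in\{0,1\}^Z$ and $|\alpha|\le q$, the moment $\sum_zx_zz^\alpha$ is an integer in $[0,m^{q+s})$. There are $\binom{q+s}s$ such moments. By (2), two distinct arrays $x,x'$ share all of them. So $y=x-x'$ is nonzero and
$$\sum_zy_z\,p(z)=0\quad\text{for every polynomial }p\text{ of total degree at most }q.\tag{6}$$

For $g>0$ and $e\in\{1,2\}$, the matrix $\big((i+i'+g)^{-e}\big)_{i,i'=0}^{m-1}$ is positive definite. Indeed, it is the Gram matrix of $1,\tau,\dots,\tau^{m-1}$ for the measure $\tau^{g-1}(-\ln\tau)^{e-1}d\tau$ on $(0,1)$. Tensor products of these matrices are invertible. Hence, for any $g_1,\dots,g_s>0$ and $e\in\{1,2\}$, some shift $b\in Z$ satisfies
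$$\sum_zy_z\prod_{i=1}^s(z_i+b_i+g_i)^{-e}\ne0.\tag{7}$$

We also use two recursions. Let $w$ and $u$ range over the children of the roots of $F$ and $T$, and let $F_w$ and $T_u$ be their subtrees. Then
$$h_F(T)=\prod_w\sum_uh_{F_w}(T_u),\qquad E_T=\sum_u\frac{t^2}{d(u)-E_{T_u}},\tag{8}$$
where $d(u)$ is the degree in $T$, and $E_{T_u}=0$ if $u$ is a leaf. The second identity holds because an excursion steps to some $u$, makes any number of excursions into $T_u$, and steps back.

*(a)* Choose $b$ by (7) with $e=g_1=1$. Let $T(x)$ have one child of the root for each $z$ with $x_z=1$, and give that child $z+b$ leaves. Both $x$ and $x'$ are nonzero, since they are distinct and have equal sums.

Let $F$ have at most $q$ edges. By (8), $h_F(T(x))$ is zero if $F$ has depth more than two. Otherwise it is a product of sums $\sum_zx_z(z+b)^i$ with $i\le q$. So $T(x)\sim_qT(x')$ by (6). The coefficient of $t^2$ in $E_{T(x)}$ is $\sum_zx_z/(z+b+1)$, so the gap is two by (7). The root degree is at most $m$, and all degrees are below $2m$.

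*(b)* Let $A,B$ be a $(j,n)$-pair with root degree $\delta$. Choose $b$ by (7) with $e=2$, $g_s=2$, and $g_i=m+1$ for $i<s$. Build $T(x)$ as follows.

1. Start with the complete $m$-ary tree of depth $s$, whose nodes at depth $i$ are the strings $z_1\dots z_i$.
2. For $1\le i\le s$, give the node $z_1\dots z_i$ an additional $z_i+b_i$ leaves.
3. Join each node $z\in Z$ by an edge to the root of a new copy of $A$ if $x_z=1$, and of $B$ if $x_z=0$.

The root has degree $m$. The node $z_1\dots z_i$ has degree $z_i+b_i+g_i\le3m$, and the roots of the copies have degree $\delta+1\le m+1$. So the degree bounds hold.

*The gap.* Write $E_A-E_B=\varepsilon t^n+O(t^{n+1})$ with $\varepsilon\ne0$. Excursion series have no constant term. By (8), changing $E_{T_u}$ by $\mu t^i+O(t^{i+1})$ therefore changes $E_T$ by $\mu\,d(u)^{-2}t^{i+2}+O(t^{i+3})$. Applying this at each of the $s+1$ levels gives
$$E_{T(x)}-E_{T(x')}=\frac{\varepsilon\,t^{n+2s+2}}{(\delta+1)^2}\sum_zy_z\prod_{i=1}^s(z_i+b_i+g_i)^{-2}+O(t^{n+2s+3}).$$
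By (7), the gap is $n+2s+2$.

*The counts.* Let $F$ be a rooted tree with at most $j+q\le2j$ edges. Call a node $w$ of $F$ *heavy* if it has depth $s+1$ and $F_w$ has more than $j$ edges. There is at most one heavy node. Every other node $w$ at that depth satisfies $h_{F_w}(A)=h_{F_w}(B)$. So if there is no heavy node, (8) shows that $h_F(T(x))$ does not depend on $x$.

Otherwise, let $w_0,\dots,w_s,w$ be the path from the root to the heavy node. Delete the edges of this path, and let $F_i$ be the resulting component rooted at $w_i$. The node $w$ has children, so it must be sent to the root of one of the copies. Hence
$$h_F(T(x))=\sum_{z\in Z}\Big(x_zh_{F_w}(A)+(1-x_z)h_{F_w}(B)\Big)\,p(z),\qquad p(z)=\prod_{i=0}^sh_{F_i}\big(T(x)_{z_1\dots z_i}\big).$$
No $F_i$ contains the heavy node. We may therefore evaluate $p(z)$ with all copies replaced by $B$, and $p$ does not depend on $x$.

After this replacement, the subtree at $z_1\dots z_i$ is a tree depending only on $i$, with $z_i+b_i$ leaves added at its root. By (8), the $i$-th factor of $p$ is then a polynomial in $z_i$ of degree at most $|E(F_i)|$. The factor for $i=0$ is constant. Since $\sum_i|E(F_i)|\le|E(F)|-|E(F_w)|<q$, equation (6) gives $h_F(T(x))=h_F(T(x'))$. Thus $T(x)\sim_{j+q}T(x')$. ∎

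**Proof of Theorem 4.4.** *Upper bounds and strictness.* Apply Proposition 4.1 to $C_2,\dots,C_\ell$ and use (1). The resulting MoSE label of each node determines its $\mathrm{RWSE}_\ell$ label. This proves (a), the upper bounds in (b) and (c), and $\mathrm{RWSE}\preceq\mathrm{MoSE}^1$ under the degree bound.

In a complete bipartite graph, a node on a side of size $a$ has return probability $1/a$ at positive even times and $0$ at odd times. So $K_{1,1}\sqcup K_{2,2}$ and $K_{1,2}\sqcup K_{1,2}$ agree on every $\mathrm{RWSE}_\ell$. They have five and four edges, so the pattern $K_2$ distinguishes them. This proves strictness.

*Lower bounds for $\Delta<96$.* For $\ell\ge3$, compare $C_{2\ell}$ with $C_\ell\sqcup C_\ell$. The image of a connected pattern with fewer than $\ell$ nodes lies in a path. So in both graphs, its rooted count equals its rooted count in the infinite path. Both graphs are 2-regular on $2\ell$ nodes, so WL-MoSE with patterns of fewer than $\ell$ nodes cannot distinguish them. Their $\ell$-step return probabilities differ by $2^{1-\ell}$.

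Hence $\kappa^{\rm WL}(\ell,\Delta)\ge\ell$ for $\ell\ge3$, and $\kappa^{\rm WL}(2,\Delta)\ge1$ by definition. This gives both lower bounds if $c$ is small enough. From now on let $\Delta\ge96$ and $m=\lfloor\Delta/3\rfloor\ge32$. By Lemma A.2, Proposition 4.2 applies to any $(j,n)$-pair with $k=j$, and it yields graphs of maximum degree at most $\Delta$.

*The lower bound in (c).* Let $q_0$ be the largest integer with $(q_0+1)^2\log_2m<m$. Then $q_0\ge1$ and $q_0=\Omega(\sqrt{\Delta/\ln\Delta})$, and (2) holds for $q=q_0$ and $s=1$. Start with a $(q_0,2)$-pair from Proposition 4.3(a), and apply Proposition 4.3(b) with these parameters $\lfloor(\ell-2)/4\rfloor$ times. The result is a $(j,n)$-pair with $j\ge q_0\ell/5$ and $n\le\ell$. Proposition 4.2(a) gives $\kappa(\ell,\Delta)>q_0\ell/5$.

*The lower bound in (b).* Let $L=\lceil\log_2m\rceil$, and define
$$s(q)=\begin{cases}\big\lceil4L/\log_2\frac m{2q}\big\rceil&\text{if }q\le m/32,\\[2pt]\max\{\lceil32q/m\rceil,\ 2L+1\}&\text{if }q>m/32.\end{cases}$$
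We check (2) for $s=s(q)$. In both cases $q\le sm/32$, so $(q+s)\log_2m\le sm^2$.

- In the first case, put $\rho=m/(2q)\ge16$. Then $\binom{q+s}s\le(q+1)^s\le m^s/\rho^s$, and $\rho^s=\rho^{s/2}\rho^{s/2}\ge4^s2^{2L}>sm^2$.
- In the second case, $\binom{q+s}s\le(\mathrm e(1+q/s))^s\le(m/4)^s$, and $4^s>s\,2^{2L}\ge sm^2$.

Given $k\ge1$, start with a $(1,2)$-pair, which exists because $q_0\ge1$. Apply Proposition 4.3(b) with $q=j=1,2,4,\dots$ and $s=s(q)$ until $j\ge k$. The final gap is $n=2+\sum_q(2s(q)+2)$, summed over the powers of two below $k$. We split this sum into three ranges.

- For $q\le m/32$, there are at most $L$ terms. The values $\log_2\frac m{2q}$ are at least four and are spaced one apart, so these terms contribute $O(L\ln L)$.
- For $m/32<q\le(2L+1)m/32$, there are $O(\ln L)$ terms, each of size $O(L)$.
- For larger $q$, we have $s(q)\le64q/m$, so these terms contribute $O(k/m)$.

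Thus $n+3\le C_0(k/\Delta+\ln\Delta\ln\ln\Delta)$ for an absolute constant $C_0$. If $\ell\ge2C_0\ln\Delta\ln\ln\Delta$, take $k=\lfloor\ell\Delta/(2C_0)\rfloor\ge1$. Then $n+3\le\ell$, and Proposition 4.2(b) gives $\kappa^{\rm WL}(\ell,\Delta)\ge k+1>\ell\Delta/(2C_0)$. ∎

### A.4 Theorem 4.6

**Proof of Proposition 4.5.** Suppose the conclusion fails for some $k$. It then fails for all larger $k$, so we may assume $k\ge2$. We consider only gadgets whose non-root degrees lie in $\mathcal D$. The coefficients of $t^2$ and $t^3$ in $E_A$ are
$$e_2(A)=\sum_{u}\frac1{d(u)},\qquad e_3(A)=\sum_{(u,w)}\frac1{d(u)d(w)},$$
where $u$ ranges over the neighbors of the root and $(u,w)$ over the ordered adjacent pairs of such neighbors.

Let $\mathcal V$ be the rational span of the functions $\delta$ and $\beta_{F,S}$ with $|V(F)|\le k$. These finitely many functions, as well as $e_2$ and $e_3$, are rational-valued. They are also additive when gadgets are glued at their roots.

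*Step 1: $e_2,e_3\in\mathcal V$.* Suppose $e_i\notin\mathcal V$. By linear algebra, some finite formal integer combination of gadgets is annihilated by $\mathcal V$ but not by $e_i$. Since $\delta>0$, it has both positive and negative terms. Glue the positive terms, with multiplicity, into one gadget, and the negative terms into another. These two gadgets are $(f,k)$-equivalent with gap at most $i$, a contradiction.

*Step 2: $f$ is not eventually constant on $\mathcal D$.* For $d\in\mathcal D$, let $A_d$ be the star $K_{1,d}$ rooted at a leaf. If $f$ were eventually constant, every function in $\mathcal V$ would be a polynomial in $d$ on the gadgets $A_d$ with $d$ large. But $e_2(A_d)=1/d$ does not agree with a polynomial on an infinite set. So we can fix $d_1,d_2\in\mathcal D$, both at least $k$, with $f(d_1)\ne f(d_2)$.

*Step 3: eliminating larger patterns.* Let $(F,S)$ be a marked pattern with at most $k$ nodes, and let $\sigma:V(F)\to\{d_1,d_2\}$. Form a gadget $F^\sigma$ by adding a root adjacent to $S$, and then attaching leaves until each $v\in V(F)$ has degree $\sigma(v)$. Call $\psi\in\mathcal V$ *separable* if, for each $(F,S)$, the value $\psi(F^\sigma)$ is a sum of terms that each depend on at most one value $\sigma(v)$. Let $\beta_\bullet$ be the count of the marked pattern with one node.

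We claim that every separable $\psi$ is a linear combination of $\delta$ and $\beta_\bullet$. Expand $\psi$ in $\delta$ and the counts of pairwise non-isomorphic marked patterns. Suppose the largest patterns with a nonzero coefficient have $p\ge2$ nodes. Among them, choose $(F,S)$ with $|E(F)|+|S|$ minimal. For a function $\phi$ on gadgets, put
$$\partial\phi=\sum_\sigma(-1)^{|\sigma^{-1}(d_2)|}\phi(F^\sigma).$$
Since $p\ge2$, we have $\partial\psi=\partial\delta=0$.

Consider a homomorphism counted by $\beta_{F',S'}(F^\sigma)$, where $F'$ has at most $p$ nodes. Its image is connected and meets $S$. So if it misses $v\in V(F)$, it also misses the leaves attached at $v$. Consequently, the total weight of the homomorphisms whose image meets $V(F)$ in a given proper subset is independent of some $\sigma(v)$, and it cancels in $\partial$. The remaining homomorphisms are bijections onto $V(F)$. Hence
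$$\partial\beta_{F',S'}=(f(d_1)-f(d_2))^p\cdot\#\{\text{bijective homomorphisms }F'\to F\text{ sending }S'\text{ into }S\}.$$
Such a bijection requires $|E(F')|+|S'|\le|E(F)|+|S|$, with equality only if it is an isomorphism of marked patterns. By minimality, $(F,S)$ is the only term of the expansion that contributes to $\partial\psi$, and its contribution is nonzero. This contradiction proves the claim.

*Step 4: solving for $f$.* The function $e_2$ is separable, so $e_2=c_0\delta+c_1\beta_\bullet$. Evaluating at $A_d$ gives
$$1/d=c_0+c_1f(d)\qquad(d\in\mathcal D),$$
and in particular $c_1\ne0$. It follows that
$$\psi:=e_3-c_1^2\,\beta_{K_2,V(K_2)}=\sum_{(u,w)}\Big(c_0^2+c_0c_1\big(f(d(u))+f(d(w))\big)\Big).$$
This function lies in $\mathcal V$ and is separable, so it is a combination of $\delta$ and $\beta_\bullet$. It vanishes on every $A_d$, and $f$ is not constant on $\mathcal D$, so $\psi=0$.

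Now evaluate $\psi$ at $F^\sigma$, where $F=K_2$ has both nodes marked and $\sigma$ is constantly $d_i$. This gives $2c_0(c_0+2c_1f(d_i))=0$ for $i=1,2$. Since $c_1\neq0$ and $f(d_1)\ne f(d_2)$, we get $c_0=0$. Hence $f(d)=1/(c_1d)$ on $\mathcal D$, and $c_1>0$ because $f\ge0$. This contradicts the hypothesis. ∎

**Proof of Theorem 4.6.** Assume statement 4. By (1), the count of $C_i$ is $\lambda^iP^i(v,v)$, so $\mathrm{RWSE}\preceq\mathrm{MoSE}^f$. For strictness we use the example of Bao et al. The $4\times4$ rook's graph and the Shrikhande graph are strongly regular with the same parameters, so they agree on every $\mathrm{RWSE}_\ell$. Only the first contains $K_4$, and $f(6)>0$, so the pattern $K_4$ distinguishes them. This gives statement 1, which implies statements 2 and 3.

If statement 4 fails, Proposition 4.5 with $\mathcal D=\{1,2,\dots\}$ provides $(f,k)$-equivalent gadgets of gap at most three for every $k$. Parts (a) and (b) of Proposition 4.2 then refute statements 2 and 3, respectively. ∎

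**Proof of Corollary 4.7.** The case $\theta=1$ is covered by Theorem 4.6. If $\theta=p/q\ne1$ with integers $p$ and $q\ge1$, let $\mathcal D$ be the set of $q$-th powers of positive integers. Propositions 4.5 and 4.2(a) show that $\mathrm{RWSE}_3\not\preceq\mathrm{MoSE}^f$.

For general $\theta$, the count of $C_i$ at $v$ is $\sum_Ma_MM^{-\theta}$, where $a_M$ is the number of closed walks of length $i$ at $v$ whose $i$ degrees have product $M$. A nonzero finite sum of this form with integer coefficients has finitely many real zeros in $\theta$, and there are countably many such sums. For every $\theta$ outside the union of their zero sets, the count determines all the $a_M$. It therefore determines $P^i(v,v)=\sum_Ma_M/M$. Strictness follows from the rook's graph and the Shrikhande graph as above. ∎
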